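# EXPONENTIAL INEQUALITIES FOR COUNTING PROCESSES IN THE OBSERVED METRIC, WITH APPLICATION TO HAZARD ESTIMATION UNDER ADAPTIVE CENSORING

Claude

*Autonomous unpublished manuscript*

In the multiplicative intensity model the Hellinger metric is random, since it involves the number at risk $Y$. We ask whether the complexity of a model may be computed as if the observed $Y$ had been fixed in advance, when entry and censoring may depend on the whole past in calendar time. Suppose that ages lie in a bounded interval, that $Y\le n$, and that $Y$ turns out to be constant up to a factor 2 on each of $k$ intervals. For bounded integrands and bounded cumulative hazard, we prove a uniform inequality in which freezing $Y$ costs constant factors and an additive term of order $k\log(2+n/k)$. Under right censoring this term is $O(\log^2 n)$. In every model of hazard rates with values in a fixed interval $[1,K]$, maximum likelihood obeys its fixed design bound in this sense, and a sieve estimator attains the minimax risk of the fixed design $Y/C_0$, with $C_0$ a constant. We construct models in which no estimator avoids the additive term. Finally, for $n$ individuals right censored in calendar time, the best constant in Doob's $L_2$ inequality over age is asymptotic to $\frac12\log\log n$.

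*AMS subject classifications.* Primary 60E15; secondary 62G05, 62N02.

*Key words and phrases.* Adaptive censoring, counting process, Hellinger process, maximal inequality, minimax risk, staggered entry.

**1. Introduction.** Van de Geer (1995) derived rates of convergence for maximum likelihood estimators of an intensity from entropy conditions in the random metric given by the Hellinger process. The brackets in those conditions have to be predictable, so one cannot simply look at the data and compute an ordinary entropy for the metric that occurred. For monotone hazard rates she overcame this by a random time change. Later uniform inequalities for martingales use nonrandom partitions of the index set [Nishiyama (2000)], the compensator of the supremum [Reynaud-Bouret (2006)] or sequential covers [Rakhlin, Sridharan and Tewari (2015)]. The last paper shows that, in general, ordinary covers will not do.

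We determine what it costs to use the observed metric nevertheless. The cost is additive, and it is governed by the number of times that the at-risk curve doubles or halves. We allow entry and censoring to depend on the outcomes of other individuals in calendar time. Then the compensated process is no longer a martingale in age, and the time change is unavailable. This difficulty is familiar from Gill (1980), Sellke and Siegmund (1983) and Bilias, Gu and Ying (1997), who prove limit theorems for designs that stabilize. We make no such assumption.

Bounds for the loss in a random metric are known for particular procedures, such as histogram selection [Baraud and Birgé (2009)] and the Lasso [Gaïffas and Guilloux (2012)]. We know of no earlier comparison, for arbitrary models, with the fixed design that happened to be observed, nor of a matching lower bound.

Section 2 compares the data with a Poisson process, and Section 3 turns this comparison into the uniform inequality. Upper and lower bounds for estimation follow in Section 4. Section 5 treats right censoring and gives the constant in Doob's inequality. Section 6 lists some limitations. The longer proofs are collected in the Appendix.

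**2. Comparison with a Poisson process.** Let $\{\mathscr F_t\}$ be a filtration in calendar time, satisfying the usual conditions. Every event occurs at some age $u>0$. Let $N_t$ be the point measure of the ages of the events seen by time $t$, and let $Y_t(u)$ be the number of individuals that have been at risk at age $u$ by time $t$. Formally, $Y_t(u)$ is jointly measurable, adapted and nondecreasing in $t$, with $Y_0=0$. The hazard rate is $\beta_0$, and $d\Lambda_0=\beta_0\,du$. We assume that

$$N_t(B)\text{ is a counting process with continuous compensator }\int_BY_t\,d\Lambda_0 \tag{2.1}$$

for every Borel set $B$. We call such a pair a *scheme*. Staggered entry, left truncation, interrupted observation and recurrent events are all included.

The index $t$ is dropped when $t=\infty$. We suppose that $Y$ is a step function and that $A=\int Y\,d\Lambda_0<\infty$. Put

$$dM=dN-Y\,d\Lambda_0,\qquad \|g\|_y^2=\int g^2y\,d\Lambda_0,\qquad L(\rho)=\int\log\rho\,dN-\int(\rho-1)Y\,d\Lambda_0 .$$

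If $\log\rho$ is bounded, then $\exp L_t(\rho)$ is the stochastic exponential of $\int(\rho-1)\,dM_t$, so

$$\mathbb E\,e^{L(\rho)}\le1. \tag{2.2}$$

For nonrandom $y\ge0$ with $\int y\,d\Lambda_0<\infty$, the *fixed design* $y$ consists in observing a Poisson process $\Pi_y$ with mean measure $y\,d\Lambda_0$. We write $\tilde\Pi_y$ for the centered process, and $L^y$ for $L$ with $(N,Y)$ replaced by $(\Pi_y,y)$.

LEMMA 2.1. *On an extension of the probability space, $\Pi_y$ can be constructed so that on $\{Y\le y\}$,*

$$\int g\,dM=\mathbb E\Big(\int g\,d\tilde\Pi_y\Bigm|\mathscr F_\infty\Big),\qquad e^{L(\rho)}=\mathbb E\big(e^{L^y(\rho)}\bigm|\mathscr F_\infty\big),$$

*whenever $g$ and $\log\rho$ are bounded.*

PROOF. The process $\int(Y_t-y)_+\,d\Lambda_0$ is adapted and continuous. Let $S$ be the infimum of the times at which it is positive. Then $Y_S\le y$ almost everywhere for $\Lambda_0$, and $S=\infty$ on $\{Y\le y\}$. Given $\mathscr F_\infty$, let $N'$ be Poisson with mean measure $(y-Y_S)\,d\Lambda_0$, and set $\Pi_y=N_S+N'$. For bounded $f\ge0$,

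$$\mathbb E\exp\Big(-\int f\,d\Pi_y\Big)=\exp\Big(-\int(1-e^{-f})y\,d\Lambda_0\Big)\,\mathbb E\exp L_S(e^{-f}).$$

The last expectation is 1, because the stopped local martingale is bounded. So $\Pi_y$ has the required law. The two identities follow by integrating out $N'$. □

Embedding an adaptive sample in a larger independent one is a known device; see Haghtalab, Roughgarden and Shetty (2024) for discrete time.

Next, let $\psi(\rho)=\rho-1$ for $\rho\ge1$ and $\psi(\rho)=\log\rho$ for $\rho\le1$, and put $\rho_g=\psi^{-1}(g)$. Then $L(\rho_g)$ dominates a self-normalized integral:

$$L(\rho_g)\ge\int g\,dM-\tfrac12\int g_+^2\,dN-\tfrac12\|g_-\|_Y^2 . \tag{2.3}$$

Throughout, $\mathscr G$ is a uniformly bounded class of nonrandom functions of age, containing 0. We take it countable. The results extend at once to classes whose members are pointwise limits of sequences from a countable subclass.

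LEMMA 2.2. *For any real numbers $a_g$,*

$$\log\mathbb E\exp\sup_{g\in\mathscr G}\{L^y(\rho_g)-a_g\}\le\mathbb E\sup_{g\in\mathscr G}\Big\{\int g\,d\tilde\Pi_y-a_g\Big\}.$$

This is a Poisson counterpart of the Gaussian inequality of Vitale (1996). It is close to the inequalities of Samson (2007) and Gozlan, Herry and Peccati (2021). A direct proof is given in the Appendix.

We measure the complexity of $\mathscr G$ in the fixed design $y$ by

$$r_c(y)=\mathbb E\sup_{g\in\mathscr G}\Big\{\int g\,d\tilde\Pi_y-c\|g\|_y^2\Big\},\qquad c>0,$$

a Poisson version of the offset complexity of Liang, Rakhlin and Sridharan (2015). The two lemmas combine as follows.

COROLLARY 2.3. *For every scheme, every nonrandom $y$ and every $x>0$,*

$$\mathbb P\Big(\sup_{g\in\mathscr G}\{L(\rho_g)-c\|g\|_y^2\}>r_c(y)+x\ \text{ and }\ Y\le y\Big)\le e^{-x}.$$

**3. A uniform inequality in the observed metric.** In this section and the next, ages lie in $(0,1]$, $0<\Lambda_0(1)<\infty$ and $Y\le n$. We write $r_c(Y)$ for the nonrandom function $r_c(\cdot)$ evaluated at the observed curve.

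DEFINITION 3.1. For $F\ge1$, let $k_F(Y)$ be the least number of intervals in a partition of $(0,1]$ such that $\sup Y\le F\inf Y$ on each interval. Put

$$\Delta(k,m)=k\log(2+m/k).$$

THEOREM 3.1. *Suppose that $|g|\le K$ for all $g\in\mathscr G$, where $K\ge1$. Let $F\ge1$, $0<c\le1/F$ and $m=\lceil K^2n\Lambda_0(1)\rceil$. For every scheme and every $x>0$, with probability at least $1-e^{-x}$,*

$$\sup_{g\in\mathscr G}\big\{L(\rho_g)-cF^2\|g\|_Y^2\big\}\le F\,r_c(Y)+17\,\Delta\big(k_F(Y),m\big)+x. \tag{3.1}$$

REMARK 3.1. By (2.3), this bounds $\int g\,dM$ uniformly in $g$. Both the complexity and the additive term are evaluated at the observed curve, and $F$ may be taken arbitrarily close to 1.

The proof rests on the fact that few nonrandom curves are needed to majorize $Y$ closely.

LEMMA 3.2. *Let $\mu$ be a nonatomic probability measure on $(0,1]$ and $m\ge1$ an integer. There are nonrandom sets $\mathscr Y_k$ of step functions, with $\log|\mathscr Y_k|\le2k+4\Delta(k,m)$, such that every $Y\le n$ with $k_F(Y)=k$ has a majorant $y\in\mathscr Y_k$ satisfying*

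$$\int(y-FY)_+\,d\mu\le2kn/m .$$

PROOF. Cut $(0,1]$ into $m$ consecutive cells of equal $\mu$-measure, and let $d=\lceil m/k\rceil$. Let $\mathscr Y_k$ consist of the functions that are constant on cells, have at most $2k$ pieces and take values in $\{0,n/d,\dots,n\}$. There are at most $\binom{m+2k}{2k}(d+1)^{2k}$ of them, which gives the first bound.

Take a partition as in Definition 3.1. At most $k-1$ cells meet more than one of its intervals, and on these we put $y=n$. On any other cell, let $y$ be the supremum of $Y$ over the interval containing the cell, rounded up to a multiple of $n/d$. Then $y\in\mathscr Y_k$, and the integral is at most $kn/m+n/d$. □

PROOF OF THEOREM 3.1. Take $\mu=\Lambda_0/\Lambda_0(1)$ in Lemma 3.2. By Corollary 2.3, with probability at least $1-e^{-x}$,

$$\sup_g\{L(\rho_g)-cF\|g\|_y^2\}\le r_{cF}(y)+\log|\mathscr Y_k|+k+x \tag{3.2}$$

for all $k\ge1$ and all $y\in\mathscr Y_k$ with $y\ge Y$. Fix such an outcome, so that $Y$ is now a given function. Let $k=k_F(Y)$ and let $y$ be the majorant from Lemma 3.2. Write $y=y^0+y^1$, where $y^0=y\wedge FY$. Then $K^2\int y^1d\Lambda_0\le2k$, and hence

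$$\|g\|_Y^2\le\|g\|_y^2\le F\|g\|_Y^2+2k,\qquad \mathbb E\sup_g\int g\,d\tilde\Pi_{y^1}\le4k .$$

Since $y^0\le FY$, the process $\tilde\Pi_{y^0}$ is a conditional expectation of $\tilde\Pi_{FY}$. If $\Pi_Y$ is obtained from $\Pi_{FY}$ by retaining each point with probability $1/F$, then $\tilde\Pi_{FY}=\mathbb E(F\tilde\Pi_Y\mid\Pi_{FY})$. Two applications of Jensen's inequality give

$$r_{cF}(y)\le\mathbb E\sup_g\Big\{F\int g\,d\tilde\Pi_Y-cF\|g\|_Y^2\Big\}+4k=F\,r_c(Y)+4k .$$

Insert these bounds in (3.2). The additive terms total at most $4\Delta(k,m)+9k\le17\Delta(k,m)$. □

**4. Estimation of the hazard rate.** Suppose that $\beta_0$ belongs to a model $\mathscr B$. Let

$$h_y^2(\beta,\beta')=\tfrac12\int\big(\sqrt\beta-\sqrt{\beta'}\big)^2y\,du,$$

so that $h_Y^2$ is the terminal value of the Hellinger process. Let $\hat\beta\in\mathscr B$ be a maximum likelihood estimator. We only use that $L(\hat\beta/\beta_0)\ge0$.

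Following van de Geer (1995), we pass to averages with $\beta_0$. With $0/0=1$, put

$$g_\beta=\psi\Big(\sqrt{(\beta+\beta_0)/(2\beta_0)}\Big),\qquad\mathscr G=\{g_\beta:\beta\in\mathscr B\},\qquad r(y)=r_{1/16}(y).$$

Write $g=g_{\hat\beta}$ and $\rho=\rho_g$. Concavity gives $L(\rho^2)\ge0$. Since $\rho\ge2^{-1/2}$, we have $|\rho-1|\le|g|\le1.19|\rho-1|$. Lemma 4.2 of van de Geer (1995) states that $h^2(\beta,\beta_0)\le16h^2(\frac12(\beta+\beta_0),\beta_0)$. Therefore

$$L(\rho)=\tfrac12L(\rho^2)+\tfrac12\|\rho-1\|_Y^2\ge\tfrac13\|g\|_Y^2,\qquad h_Y^2(\hat\beta,\beta_0)\le8\|g\|_Y^2. \tag{4.1}$$

In the fixed design $y$, for bounded $\mathscr G$, Lemma 2.2 and Jensen's inequality now yield

$$\mathbb E\,h_y^2(\hat\beta,\beta_0)\le30\,r(y). \tag{4.2}$$

For a general scheme, combine (4.1) with Theorem 3.1, taking $F=2$ and $c=1/16$. This proves the following result.

THEOREM 4.1. *Suppose that $\beta\le K\beta_0$ for all $\beta\in\mathscr B$, and let $m=\lceil K^2n\Lambda_0(1)\rceil$. For every scheme, with probability at least $1-e^{-x}$,*

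$$h_Y^2(\hat\beta,\beta_0)\le96\big\{2r(Y)+17\Delta(k_2(Y),m)+x\big\}.$$

REMARK 4.1. Ordinary entropy bounds $r(y)$. Let $H_y(\delta,b)$ be the $\delta$-entropy with bracketing of $\{g\in\mathscr G:\|g\|_y\le b\}$ for the norm $\|\cdot\|_y$. Applied to $\Pi_y$, whose compensator is nonrandom, Theorem 3.1 of van de Geer (1995) provides a constant $C_K$ such that

$$b^2\ge C_K\Big(\int_0^b\sqrt{H_y(\delta,b)}\,d\delta\vee b\Big) \tag{4.3}$$

implies $\mathbb P(\sup_{\|g\|_y\le b}\int g\,d\tilde\Pi_y\ge b^2/32)\le C_Ke^{-b^2/C_K}$. Suppose that (4.3) holds for all $b\ge b_*(y)$. If the supremum defining $r(y)$ exceeds $t\ge b_*^2(y)$, then one of these events occurs with $b^2=2^jt$, $j\ge0$. Summing over $j$ and integrating over $t$ gives $r(y)\le b_*^2(y)+C_K'$. So Theorem 4.1 can be applied with brackets chosen after seeing the data.

Maximum likelihood need not be minimax even in a fixed design. We therefore also compare with the minimax risk

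$$R(y)=\inf_T\sup_{\beta\in\mathscr B}\mathbb E_\beta\,h_y^2\big(T(\Pi_y),\beta\big).$$

THEOREM 4.2. *Let $\mathscr B$ be any set of measurable functions with values in $[1,K]$, and let $C_0=5000K$. There is an estimator $\tilde\beta$, depending on the data only through $(N,Y)$, such that for every $\beta_0\in\mathscr B$, every scheme and every $x>0$, with probability at least $1-e^{-x}$,*

$$h_Y^2(\tilde\beta,\beta_0)\le C\big\{R(Y/C_0)+\Delta(k_2(Y),n)+x\big\}.$$

*Here $C$ depends only on $K$.*

The additive term in these theorems has the right order, however large the constant factors are taken. Right censoring is defined in Section 5, where we note that it gives $\Delta(k_2(Y),n)=O(\log^2n)$.

THEOREM 4.3. *For all $C,C_0\ge1$ there is a $c>0$ with the following property. In each case below there are a finite model of $\{1,2\}$-valued hazard rates and a single observation rule such that every estimator $\tilde\beta$ satisfies*

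$$\max_{\beta_0\in\mathscr B}\mathbb E\big\{h_Y^2(\tilde\beta,\beta_0)-C\,r(Y)-C\,R(Y/C_0)\big\}\ge c\,\Delta^* .$$

*This holds even if the estimator knows the rule and uses all data in calendar time.*

(i) *For $2\le k\le cn$, with $\Delta^*=\Delta(k,n)$. The scheme has recurrent events and interrupted observation, and always $Y\le n$ and $k_2(Y)\le k$.*

(ii) *For $n\ge1/c$, with $\Delta^*=\log^2n$. The scheme is right censoring of at most $n$ i.i.d. lifetimes with nonrandom entry times.*

Theorems 4.2 and 4.3 are proved in the Appendix.

**5. An example: right censoring in calendar time.** Each of $n$ individuals enters at age 0 at a stopping time and is followed until it fails or is censored at another stopping time. Let $U_i(t)$ be the age that individual $i$ has reached under observation by time $t$. We assume that failures are not simultaneous and that the failure indicator of individual $i$ has compensator $\Lambda_0(U_i(t))$. This is independent censoring in calendar time, and (2.1) holds with $Y_t(u)=\#\{i:U_i(t)\ge u\}$.

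The curve $Y$ is nonincreasing and integer valued, so

$$k_F(Y)\le2+\log n/\log F .$$

In the next two cases, ages lie in $(0,1]$, hazard rates take values in $[1,K]$ and $n\ge2$. The bounds hold with probability at least $1-e^{-x}$, with $C$ depending only on $K$.

CASE (i): *left continuous increasing hazard rates.* The value $g_\beta(u)$ is an increasing Lipschitz function of $\beta(u)$. Bounded monotone functions have $\delta$-entropy with bracketing $O(1/\delta)$ in $L_2(Q)$, uniformly in the probability measure $Q$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. So $H_Y(\delta,b)\le C\sqrt A/\delta$, and Remark 4.1 gives

$$h_Y^2(\hat\beta,\beta_0)\le C\big(A^{1/3}+\log^2n+x\big).$$

The leading term involves the realized exposure $A$, which can be far smaller than $n$.

CASE (ii): *a subset of a linear space of dimension $d$.* In the fixed design $y$, the projection estimator in $L_2(y\,du)$ has risk at most $Kd$. Truncating it to $[1,K]$ shows that $R(y)\le Kd$ for every $y$. Hence

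$$h_Y^2(\tilde\beta,\beta_0)\le C\big(d+\log^2n+x\big),$$

with no condition on the space or its Gram matrix. By comparison, self-normalized bounds for general predictable designs contain a log-determinant that can be of order $d\log n$ [Abbasi-Yadkori, Pál and Szepesvári (2011)].

For the indicators of age intervals $(0,u]$, we can find the effect of calendar time with its exact constant. Let ages and $\beta_0$ be unrestricted, and write $M(u)=M((0,u])$. Let $D_n$ be the smallest number such that

$$\mathbb E\sup_uM(u)^2\le D_n\,\mathbb E\,M(\infty)^2$$

for all right censoring schemes with $n$ individuals. If all individuals enter at time 0, Doob's inequality gives the constant 4.

THEOREM 5.1. *As $n\to\infty$,*

$$D_n=\big(\tfrac12+o(1)\big)\log\log n .$$

*The upper bound holds also for $\sup_{t,u}M_t(u)^2$. The lower bound is attained with exponential lifetimes, individual $i$ entering at time $i$, and its censoring age determined by the data on individuals $1,\dots,i-1$.*

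The proof is the last one in the Appendix.

**6. Concluding remarks.** The models in Theorem 4.3 are built for the purpose and depend on $n$. In a particular model the cost of adaptivity can be smaller, and we do not claim that $\log^2n$ is needed in Cases (i) and (ii). The proof of Theorem 4.3(ii) also uses staggered entry. We have not settled whether the same lower bound holds when all individuals enter together.

In Theorems 3.1 and 4.1, boundedness enters the additive term only through $\log K$. Theorem 4.2 uses it more seriously, to compare Kullback–Leibler divergence with Hellinger distance.

## APPENDIX

PROOF OF LEMMA 2.2. By monotone convergence, we may take $\mathscr G$ finite. Let $d\nu=y\,d\Lambda_0$ and $\chi(\rho)=\rho-1-\psi(\rho)$. Note that $\chi$ is nonincreasing and $\psi-\log$ is nondecreasing. For finite point measures $\pi,\pi'$ and $0\le t\le1$, define

$$H(t,\pi,\pi')=\max_g\Big\{\int\log\rho_g\,d\pi+\int g\,d(\pi'-\nu)-t\int\chi(\rho_g)\,d\nu-a_g\Big\}.$$

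Let $P_t$ and $P'_{1-t}$ be independent Poisson processes with mean measures $t\nu$ and $(1-t)\nu$. With $\mathbb E'$ denoting expectation over the second, put

$$f(t)=\mathbb E\exp\mathbb E'H(t,P_t,P'_{1-t}).$$

The assertion is that $f(1)\le f(0)$.

Let $D_u$ and $D'_u$ be the increments of $H$ when a point $u$ is added to $\pi$ and to $\pi'$, respectively. The right derivative of $H$ in $t$ is $-\int\chi(\rho_{\hat g})\,d\nu$ for a suitable maximizer $\hat g$. The function $H$ is Lipschitz in $t$ and grows at most linearly with the number of points. So $f$ is continuous, and its Poisson series may be differentiated termwise from the right:

$$f'_+(t)=\mathbb E\Big[e^{\mathbb E'H}\int\big\{e^{\mathbb E'D_u}-1-\mathbb E'D'_u-\mathbb E'\chi(\rho_{\hat g}(u))\big\}\,\nu(du)\Big].$$

By Jensen's inequality, it suffices to prove the pointwise bound

$$e^{D_u}-1\le D'_u+\chi(\rho_{\hat g}(u)). \tag{A.1}$$

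Let $g$ be a maximizer after $u$ is added to $\pi$, and let $d\ge0$ be the amount by which it fell short of the maximum before. Then $D_u=\log\rho_g(u)-d$ and $D'_u\ge g(u)-d$. Since $\psi-\log$ is nondecreasing,

$$\psi(e^{D_u})\le g(u)-d\le D'_u .$$

Also $D_u\ge\log\rho_{\hat g}(u)$, so $\chi(e^{D_u})\le\chi(\rho_{\hat g}(u))$. Adding the last two inequalities gives (A.1). □

PROOF OF THEOREM 4.2. We use the method of nets of Le Cam (1973) and Birgé (1983), with a net selected by the observed curve. For functions with values in $[1,K]$,

$$\int(\beta-\beta')^2(y/\beta')\,du\le8K\,h_y^2(\beta,\beta'), \tag{A.2}$$

and the left side bounds the Kullback–Leibler divergence in the fixed design $y$.

Fix a bounded nonrandom $y$ and put $b^2=8C_0\{1+R(y/C_0)\}$. Let $\delta\ge b$, and let $S\subset\mathscr B$ be a finite $\delta$-separated subset of an $h_y$-ball of radius $2\delta$, with $|S|\ge2$. Fano's inequality in the design $y/C_0$ gives

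$$R(y/C_0)\ge\frac{\delta^2}{4C_0}\Big(1-\frac{128K\delta^2/C_0+\log2}{\log|S|}\Big).$$

The bracket must be less than $\frac12$, so $\log|S|\le257K\delta^2/C_0\le\delta^2/16$. By iteration, a $b$-separated subset of $\mathscr B$ has at most $\exp(4^jb^2/48)$ members in any ball of radius $2^jb$, $j\ge1$. Let $\mathscr B_y$ be a maximal $b$-separated subset of $\mathscr B$. It is finite, and

$$\sum_{\beta\in\mathscr B_y}e^{-h_y^2(\beta,\beta_0)/4}\le e^{b^2/12}+\sum_{j\ge2}e^{-4^jb^2/24}\le e^{b^2}. \tag{A.3}$$

Choose $\beta_y\in\mathscr B_y$ with $h_y(\beta_y,\beta_0)\le b$. Apply (2.2) with $\rho=(\beta/\beta_0)^{1/2}$ and with $\rho=\beta_0/\beta_y$. By (A.2) and (A.3), outside an event of probability $2e^{-z}$, the inequality $Y\le y$ implies

$$\begin{aligned}\tfrac12L(\beta/\beta_0)+h_Y^2(\beta,\beta_0)&\le\tfrac14h_y^2(\beta,\beta_0)+b^2+z\quad\text{for all }\beta\in\mathscr B_y,\\ -L(\beta_y/\beta_0)&\le8Kb^2+z.\end{aligned} \tag{A.4}$$

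Now use Lemma 3.2 with Lebesgue measure, $m=n$ and $F=2$. For $y\in\mathscr Y_k$ take $z=\log|\mathscr Y_k|+k+1+x$. The exceptional probabilities then sum to at most $e^{-x}$.

Given the data, let $k=k_2(Y)$, and let $y$ be the first member of $\mathscr Y_k$ with $y\ge Y$ and $\int(y-2Y)_+du\le2k$. Let $\tilde\beta$ maximize the likelihood over $\mathscr B_y$. For functions with values in $[1,K]$ we have $h_y^2\le2h_Y^2+Kk$. So (A.4) gives

$$\tfrac12h_Y^2(\tilde\beta,\beta_0)\le(1+4K)b^2+\tfrac14Kk+\tfrac32z .$$

Finally, regard $Y$ as a given function. The fixed design $y/C_0$ can be thinned to $Y/C_0$, and estimators can be truncated to $[1,K]$. Hence $R(y/C_0)\le2R(Y/C_0)+Kk$, which bounds $b^2$ as required. □

PROOF OF THEOREM 4.3. Let $q\ge4$ be a large integer depending on $C$ and $C_0$. Let $m$ be large given $q$, and put $\kappa=\log m$. At first we let each individual produce a Poisson process of events with intensity $\beta_0$.

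*The model and the rule.* Take consecutive age intervals $I_1,\dots,I_s$, starting at 0. The interval $I_i$ consists of $m$ blocks of length $q\kappa/n_i$. A member of $\mathscr B$ equals 2 on at most one block of each $I_i$, and equals 1 elsewhere.

On $I_i$, a small group of $n_i/q^2$ individuals is observed first, over the whole interval. A large group follows and brings the total to $n_i$. For the blocks $B_1,\dots,B_m$ of $I_i$, put

$$Z_j(t)=2^{N_t(B_j)}\exp\Big(-\int_{B_j}Y_t\,du\Big).$$

Observation of the large group on $I_i$ ends as soon as the group is in a block $B_j$ with $Z_j\ge m$, or else at the end of $I_i$.

For (i), take $s=\lfloor k/2\rfloor$ and $m=\lfloor\sqrt{n/k}\rfloor$, and let every $n_i$ be the largest multiple of $q^2$ not exceeding $n$. The same two groups serve for all $i$, and the small one is followed to age 1. For small $c$, the intervals fit in $(0,1]$, and $Y$ has at most $2s$ pieces.

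For (ii), take $m=\lfloor n^{1/8}\rfloor$ and $n_i=q^{2(s+1-i)}\lceil\sqrt n\rceil$, with $s$ maximal subject to $n_1\le n$. A cohort of size $n_{s+1}$ enters at time 0 and is followed to the end of $I_s$. For $i=s,\dots,1$, a cohort of size $n_i-n_{i+1}$ enters at time $s+1-i$. It is the large group for $I_i$ and is censored there. The earlier cohorts together form the small group.

In both cases $s\kappa\ge c'\Delta^*$, with $c'>0$ depending only on $q$.

*The risk is large.* Fix $i$ and the hazard rate outside $I_i$. Let $\mathbb P_0$ correspond to no raised block in $I_i$, and $\mathbb P_j$ to the raised block $B_j$. The final value of $Z_j$ is $d\mathbb P_j/d\mathbb P_0$. Let $E_j$ be the event that the rule stops in $B_j$, with $m\le Z_j\le2m$ and $\int_{B_j}Y\,du\ge\kappa$. These events are disjoint.

Under $\mathbb P_j$, each $Z_{j'}$ with $j'\ne j$ is a nonnegative martingale starting at 1. So the probability of stopping before $B_j$ is at most $(j-1)/m$. As a function of the exposure $v\le q\kappa$ accumulated in $B_j$, the count in $B_j$ is a Poisson process of rate 2. Thus, in probability and uniformly in $v$,

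$$\log Z_j=(2\log2-1)v+o(\kappa)\qquad\text{as }m\to\infty.$$

With probability tending to 1, the first passage of $Z_j$ over $m$ therefore occurs at an exposure between $\kappa$ and $3\kappa$. This is after the small group has finished, and the overshoot is at most a factor 2. Hence $\sum_j\mathbb P_j(E_j)\ge m/3$ for large $m$, and $\sum_j\mathbb P_0(E_j)\ge1/6$.

Give prior mass $\frac12$ to $\mathbb P_0$ and $1/(2m)$ to each $\mathbb P_j$. On $E_j$, we have $Z_j/(2m)\ge\frac12$, and the two hazard rates are at squared distance at least $\frac12(\sqrt2-1)^2\kappa$. The Bayes risk for the loss on $I_i$ is therefore at least

$$\tfrac16\cdot\tfrac14\cdot\tfrac12(\sqrt2-1)^2\kappa\ge\kappa/300 .$$

Under the product prior, the total Bayes risk is at least $s\kappa/300$.

*The frozen design is easy.* Fix $\beta_0\in\mathscr B$, a possible curve $Y$, and any $y$ with $Y/(2C_0)\le y\le Y$. On $I_i$, each $g_\beta$ is supported by at most two blocks. Its only possible nonzero value on $B_j$ is a number $\gamma_j$, equal to $\sqrt{3/2}-1$ or to $\frac12\log\frac34$. Put

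$$\nu_j=\int_{B_j}y\,d\Lambda_0,\qquad W_j=\gamma_j\tilde\Pi_y(B_j)-\gamma_j^2\nu_j/16 .$$

The interval $I_i$ contributes at most $2\,\mathbb E\max_j(W_j)_+$ to $r(y)$.

We have $\mathbb E e^{W_j/32}\le\exp(-\gamma_j^2\nu_j/1024)$. Blocks before the stop have $\nu_j\ge q\kappa/(2C_0)$, so for large $q$ this bound is at most $1/m$. For the block of the stop it is at most 1. By Jensen's inequality, the expected maximum of $(W_j)_+$ over all these blocks is at most $32\log3$.

Blocks after the stop have $\nu_j\le2\kappa/q$, so $\mathbb E\,q^{W_j}\le e^{q\nu_j}\le e^{2\kappa}$. Their expected maximum is at most $4\kappa/\log q$. Together with (4.2), this gives

$$r(y)\le s\Big(\frac{8\kappa}{\log q}+71\Big),\qquad R(y)\le30s\Big(\frac{8\kappa}{\log q}+71\Big).$$

Choose $q$, and then $m$, so large that $C$ times the sum of these bounds is at most $s\kappa/1200$. This proves (i).

*Single failures.* For (ii), let the lifetime of an individual be the age of its first event. Use the same rule, computing $Z_j$ from the observed failures and from the exposure that would have accrued without failures. That exposure totals at most $a=smq\kappa=n^{1/8+o(1)}$, and the intervals have total length at most $a/\sqrt n$.

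Except with probability $O(a^2/\sqrt n)$, no individual has two events in the recurrent experiment, and there are at most $\sqrt n/2$ events. In that case the two experiments have the same events and stopping ages, the new data are a function of the old, and the new at-risk curve lies between $Y/2$ and $Y$. After truncation of the estimator to $[1,2]$, the loss, $r$ and $R$ are always $O(a)$. The exceptional event thus contributes $O(a^3/\sqrt n)=o(1)$. The quantity in the theorem is at least $s\kappa/600-s\kappa/1200-o(1)$, which proves (ii). □

PROOF OF THEOREM 5.1. Transforming ages by $\Lambda_0$, we may take $\Lambda_0$ to be Lebesgue measure. Put $\ell=\log\log n$, and recall that $\mathbb E M(\infty)^2=\mathbb EA$.

*Upper bound: a tail estimate.* Fix $0<\delta<1$ and $c_0>0$. For $a\ge c_0\ell$, put

$$z=(\ell a/2)^{1/2},\qquad\theta=2\ell/z\le(8/c_0)^{1/2},\qquad y_a(u)=\min(n,a/u)1\{u\le a\}.$$

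We show that every scheme, right censored or not, satisfies

$$\mathbb P\Big(\sup_u|M(u)|\ge(1+3\delta)z,\ A\le a,\ Y\le y_a\Big)\le\varepsilon_n, \tag{A.5}$$

where the sequence $\varepsilon_n\to0$ depends only on $\delta$ and $c_0$. Since $\int y_a=a(1+\log n)$, we can cut $(0,a]$ into $J=\lceil\ell(1+\log n)\rceil$ cells $(u_{j-1},u_j]$, each of $y_a$-mass at most $a/\ell$. Here $\log J\sim\ell$.

For $\eta=\pm\theta$ let $b=\eta/(e^\eta-1)$. Take $\rho=be^\eta$ on $(0,u_j]$ and $\rho=b$ elsewhere. Then

$$L(\rho)=\eta M(u_j)+M(\infty)\log b-(b-1-\log b)A .$$

The number $1/b$ lies between 1 and $e^\eta$. So $|\log b|\le\theta$, and $p=(1-b)/\eta$ lies in $[0,1]$. For this $p$, Hoeffding's inequality $\log(1-p+pe^\eta)-p\eta\le\eta^2/8$ reads $b-1-\log b\le\theta^2/8$. Since $\theta^2a/8=\ell$, it follows from (2.2) that on $\{A\le a\}$, outside probability $2Je^{-(1+\delta)\ell}$,

$$\max_j|M(u_j)|\le(1+\delta/2)z+|M(\infty)| .$$

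Stopping when the compensator reaches $a$, Chebyshev's inequality gives $\mathbb P(|M(\infty)|>\delta z,\ A\le a)\le2/(\delta^2\ell)$.

Let $O_j$ be the supremum of $|M(u)-M(u_{j-1})|$ over the $j$th cell, and let $\xi=\theta/\delta$. By Lemma 2.1, Jensen's inequality and Doob's inequality for the Poisson process,

$$\mathbb E\big(e^{\xi O_j};Y\le y_a\big)\le8\exp\{(a/\ell)(e^\xi-1-\xi)\}.$$

The right side is bounded, because $\xi$ is bounded and $\xi^2a/\ell=8/\delta^2$. Hence $\mathbb P(\max_jO_j>\delta z,\ Y\le y_a)=O(Je^{-2\ell})$. This proves (A.5).

*Upper bound: integration.* We use the good-$\lambda$ method of Burkholder (1973). Consider a right censoring scheme. Since $Y$ is nonincreasing and integer valued, $A\le a$ implies $Y\le y_a$.

Let $Z_t=\sup_u|M_t(u)|$ and $Z=\sup_tZ_t$. The jumps of $Z_t$ are at most 1, and $\mathbb EZ\le2\,\mathbb EA$. Also $\mathbb EZ^2<\infty$, because the compensator of a process with at most one jump has an exponential tail.

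Fix $B\ge1$ and let $\lambda\ge\lambda_0=\delta\ell/(B+2)^2$, with $n$ so large that $\lambda_0\ge1$. Define $a=a(\lambda)$ by $(1+3\delta)z=B\lambda$. Then $a\ge c_0\ell$ for some $c_0=c_0(\delta,B)$. Let $S$ and $T$ be the first times at which $Z_t$ exceeds $\lambda$ and $(B+2)\lambda$. Conditionally on $S<\infty$, the increments of $(N_t,Y_t)$ between $S$ and $T$ form a scheme. If $T<\infty$, then $\sup_u|M_T(u)-M_S(u)|\ge B\lambda$. So (A.5) gives

$$\mathbb P\big(Z>(B+2)\lambda\big)\le\varepsilon_n\mathbb P(Z>\lambda)+\mathbb P\big(A>a(\lambda)\big).$$

Integrate with respect to $2\lambda\,d\lambda$. On the left, the range $\lambda<\lambda_0$ contributes at most $2\lambda_0\mathbb EZ$. Thus

$$\Big(\frac1{(B+2)^2}-\varepsilon_n\Big)\mathbb EZ^2\le\Big(\frac{(1+3\delta)^2}{2B^2}+\frac{4\delta}{(B+2)^2}\Big)\ell\,\mathbb EA .$$

Let $n\to\infty$, and then $B\to\infty$ and $\delta\to0$. This gives $\limsup D_n/\ell\le\frac12$, with the supremum taken over both $t$ and $u$.

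*Lower bound.* Take $\beta_0=1$, and suppose for the moment that the supply of individuals is unlimited. Fix a small $\theta>0$, and put

$$J=\Big\lfloor\frac{\log n}{4\log(1/\theta)}\Big\rfloor,\qquad v_j=\theta^{2(J-j)},\quad0\le j\le J .$$

Then $n^{-1/2}\le v_j\le1$. In a *round at level* $j\ge1$, individuals enter one at a time with censoring age $v_j$, until one of them fails in $(v_{j-1},v_j]$. The exposure accumulated in that interval is standard exponential. So the round adds to $M((v_{j-1},v_j])$ a variable $\xi$, distributed as 1 minus a standard exponential, independently of the past.

A round uses $(e^{-v_{j-1}}-e^{-v_j})^{-1}\le4/v_j\le4\sqrt n$ individuals on average. Its expected exposure below age $v_{j-1}$ is therefore at most $4\theta^2$, and so is its expected number of failures there.

We choose the levels $j_1,j_2,\dots$ by the median rule of Horstein (1963). For $0\le k\le J$, let

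$$S_t(k)=\sum_{i\le t}\xi_i1\{j_i\le k\},\qquad W_t=\sum_ke^{\theta S_t(k)},\qquad w_t(k)=e^{\theta S_t(k)}/W_t .$$

Stop at the first round $\tau$ with $\max_kw_\tau(k)\ge\theta$. For $t<\tau$, all weights are below $\theta$, so we can choose $j_{t+1}$ such that $p=\sum_{k\ge j_{t+1}}w_t(k)$ is within $\theta$ of $\frac12$. Conditionally on the past, Taylor expansion gives

$$\begin{aligned}\mathbb E\log(W_{t+1}/W_t)&=\mathbb E\log(1-p+pe^{\theta\xi})=\theta^2/8+O(\theta^3),\\ \mathbb E\{w_{t+1}(k)/w_t(k)\}^2&=1+\theta^2/4+O(\theta^3).\end{aligned} \tag{A.6}$$

The sum $\sum_kw_t(k)^2$ lies between $1/(J+1)$ and 1. By the second line of (A.6), for small $\theta$ its expected increase in each round is at least $\theta^2/(5(J+1))$. Hence

$$\mathbb E\tau\le5(J+1)/\theta^2 .$$

The same bound holds conditionally for the number of rounds remaining after any round.

By the definition of $\tau$, we have $\theta\max_kS_\tau(k)\ge\log(\theta W_\tau)$. Moreover, $\mathbb E\max_k|M(v_k)-S_\tau(k)|\le8\theta^2\mathbb E\tau$. Optional stopping in the first line of (A.6), followed by the arithmetic–geometric mean inequality, yields

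$$\mathbb E\sup_uM(u)\ge\frac{\log(\theta J)}\theta+\Big(\frac\theta8-O(\theta^2)\Big)\mathbb E\tau\ge\Big\{\Big(\frac12-O(\theta)\Big)\log(\theta J)\,\mathbb E\tau\Big\}^{1/2}.$$

Also $\mathbb EA\le(1+4\theta^2)\mathbb E\tau$, and $\mathbb E\tau\ge1$ for large $n$.

It remains to limit the supply to $n$ individuals. More are needed with probability at most $4\,\mathbb E\tau/\sqrt n$, and in that case the expected remaining exposure and number of failures are $O(J)$. Ending the scheme after $n$ individuals thus changes $\mathbb E\sup_uM(u)$ by $O(J^2/\sqrt n)=o(1)$ and does not increase $\mathbb EA$. Since $\log(\theta J)\sim\ell$, Jensen's inequality gives $\liminf D_n/\ell\ge\frac12-O(\theta)$. Let $\theta\to0$. □
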